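# Deciding Convergence of Expectation Propagation for Probit Classification Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) is a standard inference method for Gaussian process classification, where it usually settles after a few sweeps. Convergence has been conjectured for all log-concave likelihoods, but the worst-case complexity of the iteration has remained unknown. We show that EP can carry out arbitrary polynomial-space computations on Bayesian probit regression, with a standard normal prior and the usual zero initialization. This holds for the sequential and the parallel schedule, and for every fixed rational damping factor, including no damping. Consequently, deciding whether EP converges on a given data set is PSPACE-hard. There are also data sets of polynomial size in dimension $d$ on which EP converges, but only after reversing a 99%-confident prediction $2^{\Omega(d)}$ times. In particular, the conjecture fails for the model that motivated it.

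## 1. Introduction

Bayesian classifiers rely on approximate inference, and expectation propagation (Minka, 2001; Opper & Winther, 2000) is among the most accurate deterministic methods available (Kuss & Rasmussen, 2005). EP replaces each likelihood term by a Gaussian factor and refits these factors by moment matching until they stop changing. On classification problems it is so dependable that Rasmussen & Williams (2006, Section 3.6) record a conjecture, attributed to L. Csató, that EP converges whenever the likelihood is log-concave. When oscillations do appear, the usual remedy is damping. *Can this good behavior be turned into a guarantee?*

We study the basic case of probit regression,

$$
\pi(\vartheta)\ \propto\ \mathcal N(\vartheta;0,I_d)\prod_{i=1}^n\Phi(x_i\cdot\vartheta),\tag{1}
$$

where $\Phi$ is the standard normal distribution function and each label is absorbed into the sign of $x_i$. This is Gaussian process classification with zero mean and a linear kernel. The posterior is smooth and strongly log-concave, and every EP update has a closed form. Two questions arise.

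1. Does EP always converge on (1)? If not, can the data sets on which it converges be recognized efficiently?
2. When EP does converge, do polynomially many sweeps suffice?

We answer them by letting EP compute. Far from the decision boundary, a probit factor acts as a spring that tightens when its point is misclassified and loosens otherwise. Three springs form a clock, and lighter springs driven by the clock act as logic gates. One gate can stop the clock, after which EP converges. The contributions are as follows.

- For every rational damping factor and both schedules, deciding whether EP converges on (1) is PSPACE-hard.
- Convergence can take $2^{\Omega(d)}$ sweeps, even with $\mathrm{poly}(d)$ data points whose entries have $O(\log d)$ bits.
- For every $\varepsilon_0>0$, there is one data set on which EP fails to converge for every damping factor in $[\varepsilon_0,1]$.

Section 2 reviews earlier work, Section 3 introduces spring systems, and Section 4 states the lemmas and theorems. All proofs are in the supplementary material.

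## 2. Related Work

Convergence proofs are known for double-loop algorithms that seek the fixed points of EP by a different iteration (Heskes & Zoeter, 2002; Opper & Winther, 2005; Seeger & Nickisch, 2011). Seeger & Nickisch point out that neither sequential nor parallel EP has such a proof.

The closest work is that of Dehaene & Barthelmé (2018). They prove that parallel EP approaches Newton's method when the cavity precisions are large, and conclude that it can diverge from a poor initialization. We also pass to a Newton-like limit. Our approximation holds uniformly over an infinite run and covers sequential updates, damping and the standard initialization. It also yields complexity lower bounds, which an oscillating example does not. Our limiting iteration is related to active-set methods, which are known to cycle (Ben Gharbia & Gilbert, 2012; Curtis et al., 2015).

Exponential running time or PSPACE-hardness is known for $k$-means (Vattani, 2011; Roughgarden & Wang, 2016), the simplex method (Fearnley & Savani, 2015) and online gradient descent (Chatziafratis et al., 2019). Like these hardness proofs, ours simulates an iterated circuit. We know of no such result for EP. Two further devices are classical: eliminating negations by doubling wires (Goldschlager, 1977), and directing signals through symmetric couplings with a three-phase clock, as in parametron circuits (Goto, 1959).

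## 3. Expectation Propagation as a Spring System

EP keeps a pair $(\tau_i,h_i)$, called a *site*, for each data point. All sites start at zero. The approximate posterior is

$$
q(\vartheta)\propto \mathcal N(\vartheta;0,I)\prod_i\exp\!\big(h_i\,x_i\cdot\vartheta-\tfrac12\tau_i(x_i\cdot\vartheta)^2\big),
$$

and the *prediction* at $x$ is $\mathbb E_q\Phi(x\cdot\vartheta)$.

The *cavity* $\mathcal N(\mu,v)$ of site $i$ is the law of $x_i\cdot\vartheta$ when that site is set to zero. The *proposal* $(\hat\tau,\hat h)$ is the Gaussian factor whose product with the cavity has the same mean and variance as the product of $\Phi$ with the cavity. With damping factor $\varepsilon\in(0,1]$ and $\gamma=1-\varepsilon$, a visit performs

$$
(\tau_i,h_i)\leftarrow\gamma(\tau_i,h_i)+\varepsilon(\hat\tau,\hat h).
$$

A *sequential* sweep visits the sites in their given order. In a *parallel* sweep, every visit sees the state at the start of the sweep. EP *converges* if all sites converge.

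### 3.1. Warm-Up: One Probit Update

Let $r=\Phi'/\Phi$, $\psi(z)=r(z)(z+r(z))$ and $\chi(z)=r(z)+z\psi(z)$. The probit moment formulas (Rasmussen & Williams, 2006, Section 3.6) give

$$
\hat\tau=\frac{\psi(z)}{1+v(1-\psi(z))},\qquad
\hat h=\frac{\sqrt{1+v}\,\chi(z)}{1+v(1-\psi(z))},\qquad z=\frac{\mu}{\sqrt{1+v}}.\tag{2}
$$

If $Y$ is a standard normal variable conditioned on $Y>-z$, then $1-\psi=\operatorname{Var}Y$ and $\chi=r\,\mathbb E(Y+z)^2$. Hence $0<\psi<1$ and $\chi>0$.

As $z\to-\infty$, the Mills expansion gives $r=|z|+|z|^{-1}-2|z|^{-3}+O(|z|^{-5})$. As $z\to+\infty$, $r$ decays like a Gaussian density. Since $\psi'=r(1-\psi)-\psi(z+r)$ and $\chi'=z\psi'$, for $|z|\ge1$ we have

$$
\psi-\mathbf 1[z<0]=O(z^{-2}),\quad \chi=O(|z|^{-1}),\quad \psi'=O(|z|^{-3}),\quad\chi'=O(z^{-2}).\tag{3}
$$

So a confidently misclassified point proposes approximately $(1,0)$, and a confidently correct point proposes approximately $(0,0)$.

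### 3.2. Spring Systems

A *spring system* consists of a quadratic $Q$ with positive diagonal Hessian, affine forms $s_i$, and increments $\lambda_i>0$. Given stiffnesses $k_i\in[0,\lambda_i/\varepsilon]$, its *state* is

$$
\theta(k)=\arg\min_\theta\ Q(\theta)+\tfrac12\sum_i k_is_i(\theta)^2 .
$$

Springs are visited on the same schedule as sites, by the rule

$$
k_i\leftarrow\gamma k_i+\lambda_i\mathbf 1[s_i(\theta(k))<0].
$$

A spring *fires* when the indicator is one. The *margin* of a run is the infimum of $|s_i(\theta(k))|$ over all visits. A run *settles* if, from some sweep on, the same springs fire in every sweep.

Shifting and rescaling the coordinates and rescaling the forms makes any system *normalized*:

$$
Q=\tfrac12|\theta|^2,\qquad \lambda_i=\varepsilon,\qquad k_i\in[0,1],\qquad s_i(\theta)=\mathbf a_i\cdot\theta+o_i .
$$

Write $s_i^-(k)$ for the value of $s_i(\theta(k))$ after $k_i$ is set to zero. The Sherman–Morrison formula gives

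$$
s_i(\theta(k))=\frac{s_i^-(k)}{1+k_iv_i},\qquad 0\le v_i\le|\mathbf a_i|^2.\tag{4}
$$

Thus the sign that a spring sees does not depend on its own stiffness.

## 4. Convergence Analysis

### 4.1. Settings

Fix $\varepsilon$ and a schedule. Put $\ell=0$ for the sequential schedule and $\ell=1$ for the parallel one. Constants may depend on $\varepsilon$ and $\ell$.

A *monotone network* has $N$ Boolean nodes, each updated synchronously to the AND or the OR of two nodes, which may coincide. It comes with an initial configuration and a marked node that is initially zero. Its *hitting time* $T\in\{1,2,\dots,\infty\}$ is the first time the marked node equals one.

The symbol $p$ denotes a polynomial in $N$ that may grow from line to line. A normalized system, together with a run, is *tame* if its size, coefficients and inverse margin are at most $p$.

A *cold start* is $k=0$ for the sequential schedule. For the parallel schedule it is any $k$ with $k_i|\mathbf a_i|^2\le2$ for all $i$.

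### 4.2. Simulation Properties

We first construct an oscillator that passes through a tie once per period.

**Lemma 4.1 (Clock).** *There is a spring system in $\mathbb R^3$ with $\nabla^2Q=I$ and springs $A,B,C$, visited in this order, whose gradients are linearly independent. It has a periodic run with sweeps $0,\dots,P-1$, where $\gamma^P\le1/100$, and $P=2+\ell$ if $\gamma=0$. Write $(a,b,c)$ for the stiffnesses. Let $Z$ and $(a_Z,b_Z,c_Z)$ be the state and the stiffnesses at the start of sweep $0$.*

1. *We have $s_A(Z)=0$, and the tie is resolved by firing $A$. The state stays at $Z$ until $B$ fires in sweep $0$. At all other times $s_A>0$. The values seen by $B$ and $C$ are nonzero.*
2. *We have $s_C(Z)>0$, and $s_C<0$ at the end of sweep $0$.*
3. *Springs $B$ and $C$ enter sweep $P-1$ with positive stiffness and do not fire in it.*
4. *In the* stopped run, *where $A$ does not fire at $Z$, spring $B$ fires in that sweep and every later one, while $A$ and $C$ never fire. Once $B$ has fired, $s_A$, $-s_B$, $s_C$ and $b-b_Z$ stay above a positive constant.*

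Insert three *slots* $V,U,W$ into the order, so that it becomes $V,A,U,B,W,C$. Slot $V$ is *evaluated* in sweep $0$, slot $W$ in sweep $\ell$, and slot $U$ in sweep $P-1$. Let $S_V=Z$, $S_W$ and $S_U$ be the states they see at these times. Finally, let $\nu$ be the inverse Hessian of the clock's objective at the start of sweep $0$, applied to $\nabla s_A$.

**Lemma 4.2 (Three phases).** *There are affine functions $D_U,D_V,D_W$ on $\mathbb R^3$ with the following properties.*

1. *$D_X(S_X)=0$ for each slot $X$. Moreover $D_U(S_V)=D_V(S_W)=D_W(S_U)=1$ and $D_W(Z)=0$.*
2. *In the periodic run, slot $X$ sees $D_X>0$ whenever it is not being evaluated, except that $W$ sees $Z$ in sweep $0$ of the parallel schedule.*
3. *In the stopped run, once $B$ has fired, each $D_X$ has constant sign and is bounded away from zero.*
4. *The number $\omega=-\nabla D_U\cdot\nu$ is positive.*

These functions drive three layers of gates. A gate responds to its inputs when its drive is zero, and shows its stored bit to the next layer when its drive is one. Property 4 lets a gate break the tie at $Z$.

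**Lemma 4.3 (Logic).** *Every monotone network has a tame system in dimension $3N+3$ with the following properties. Its nonzero initial stiffnesses are bounded below by a positive constant. For $0\le j<T$, a distinguished form is negative after sweep $jP$ and positive after sweep $jP+P-1$, with absolute value bounded below by a positive constant. If $T<\infty$, the run settles.*

The next lemma removes the need for prescribed initial stiffnesses.

**Lemma 4.4 (Cold start).** *The system of Lemma 4.3 can be replaced by one with one more coordinate and rational coefficients of $O(\log N)$ bits, which is uniformly tame over all cold starts. After one preparatory sweep, some of its springs reproduce the original firing sequence. Their values at visits and at ends of sweeps match the original ones to any prescribed inverse-polynomial accuracy. Each remaining spring then fires always or never.*

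**Lemma 4.5 (Transfer to EP).** *A system as in Lemma 4.4 yields a data set for (1) with one more coordinate, $p$ points, and entries of $O(\log N)$ bits. The data set contains a point $x_i$ for each spring. EP follows a cold-start run, after one extra sweep in the parallel case, in the following sense.*

1. *If $|s_i|$ is at least a prescribed inverse polynomial at the end of a sweep, the prediction at $x_i$ is above $0.99$ when $s_i>0$ and below $0.01$ when $s_i<0$.*
2. *If the run settles, EP converges.*

### 4.3. Main Results

Say that EP *reverses* at $x$ when its end-of-sweep prediction at $x$ passes from below $0.01$ to above $0.99$, over one or more sweeps.

**Theorem 1 (Simulation by EP).** *Fix a rational $\varepsilon\in(0,1]$ and either schedule. A monotone network with $N$ nodes and hitting time $T$ can be converted in polynomial time into a data set for (1), with $d=3N+5$ and entries of $O(\log N)$ bits, such that:*

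1. *EP reverses at least $T$ times at one of the training points;*
2. *EP converges if and only if $T<\infty$.*

This answers both questions of the introduction.

**Theorem 2 (Complexity of EP).** *Fix a rational $\varepsilon\in(0,1]$ and either schedule.*

1. *Deciding whether EP converges on (1), for given rational data, is PSPACE-hard.*
2. *For infinitely many $d$, there are $\mathrm{poly}(d)$ points in $\mathbb Q^d$, with entries of $O(\log d)$ bits, on which EP converges but first reverses $2^{\Omega(d)}$ times at one training point.*

A single data set can also defeat a whole range of damping factors.

**Theorem 3 (A range of damping factors).** *For every $\varepsilon_0\in(0,1]$, there is a data set for (1) on which EP fails to converge for every $\varepsilon\in[\varepsilon_0,1]$ and both schedules.*

### 4.4. Discussion

The hardness belongs to the algorithm. In all our instances, the negative log-posterior is strongly convex with polynomial condition number, so its mode is easy to compute. All site precisions are nonnegative and all cavities are proper. Unless P = PSPACE, every polynomial-time test that certifies convergence of EP must miss some probit data sets on which EP converges.

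Our data sets depend on the damping factor, or on a lower bound for it. We do not decide whether each fixed probit data set admits some sufficiently small damping factor that works. We also do not treat random update orders, and we do not claim that the convergence problem lies in PSPACE.

## 5. Conclusion

EP on probit regression can simulate any polynomial-space computation, under both standard schedules and any fixed rational damping factor. Log-concavity therefore guarantees neither convergence nor a polynomial running time when convergence occurs. An explanation of EP's practical reliability must use further properties of the data or of the implementation.

# Supplementary Material

## A. Proofs for Section 4

### A.1. Proof of Lemma 4.1

For parameters $\delta>0$ and $\beta\in(-1,0)$, take

$$
Q=\tfrac12\big[(\theta_1-\beta)^2+(\theta_2-10)^2+\theta_3^2\big],
$$

$$
s_A=\theta_1+\delta\theta_2,\qquad s_B=\theta_1,\qquad s_C=\theta_3+\theta_2-\theta_1-5 .
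$$

Put $\kappa=c/(1+c)$. After eliminating $\theta_3$, the state solves

$$
\begin{pmatrix}1+\kappa+a+b&a\delta-\kappa\\ a\delta-\kappa&1+\kappa+a\delta^2\end{pmatrix}
\begin{pmatrix}\theta_1\\ \theta_2\end{pmatrix}
=\begin{pmatrix}\beta-5\kappa\\ 10+5\kappa\end{pmatrix}.
$$

Apply Cramer's rule, setting $c=0$ for $s_C$ as (4) permits. The forms $s_A,s_B,s_C$ are positive multiples of

$$
\begin{aligned}
N_A&=X(\kappa)+\delta\big[10+(15+\beta)\kappa+b(10+5\kappa)\big],\\
N_B&=X(\kappa)-a\delta\big[10+5\kappa+\delta(5\kappa-\beta)\big],\\
N_C&=5-\beta+\alpha a+5b(1-a\delta^2),
\end{aligned}
$$

where $X(\kappa)=\beta+(5+\beta)\kappa$ and $\alpha=(1+\delta)(10-\delta\beta)-5(1+\delta^2)$. The multipliers are bounded away from zero when the stiffnesses are bounded.

**Parameters.** We will arrange that $c=1/9$ just before the visit to $C$ in sweep $P-1$. Then $\kappa=1/10$ at that time, and $\kappa_Z=\gamma/(9+\gamma)$. Set

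$$
\delta=\frac{1/10-\kappa_Z}{11}\le\frac1{110},
$$

so that $5\le\alpha\le6$.

For $b_Z\in[0,1]$, let $\beta(b_Z)$ solve the linear equation $N_A=0$ at $(\kappa_Z,b_Z)$. This solution lies in $(-1,0)$ and gives $-22\delta\le X(\kappa_Z)\le-10\delta$. Since $X'\ge4$, we get $X(1/10)\ge22\delta$. The following implications result:

$$
\begin{aligned}
\kappa\le\kappa_Z&\ \Rightarrow\ N_B\le-10\delta,&\qquad c\ge\tfrac19,\ a\le1&\ \Rightarrow\ N_B\ge6\delta,\\
b\ge1/\delta&\ \Rightarrow\ N_A\ge9,& c\ge\tfrac19,\ b\ge b_Z&\ \Rightarrow\ N_A>0,\\
a\delta^2\le1&\ \Rightarrow\ N_C\ge5.
\end{aligned}\tag{5}
$$

Let $N_B^\infty(a)$ be $N_B$ at $\kappa=1$ and $\beta=\beta(0)$. Choose a rational $a_0>\delta^{-2}$ such that the numbers $a_t=a_0\gamma^t$ satisfy $a_t\delta^2\ne1$ and $N_B^\infty(a_t)\ne0$ for all $t\ge0$. Only a discrete set of values of $a_0$ is excluded. Define

$$
L_C=\#\{t:a_t\delta^2>1\},\qquad L_B=\#\{t:N_B^\infty(a_t)<0\}.
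$$

Then $L_B\ge L_C\ge1$. Choose an integer $\lambda_B\ge1/\delta$ so large that $N_C<0$ whenever $b\ge\lambda_B$ and $a=a_t$ with $t<L_C$, for every $\beta\in(-1,0)$.

**The periodic run.** In each period, prescribe that

- $A$ fires in sweep $0$;
- $B$ fires in sweeps $0,\dots,L_B+\ell-1$;
- $C$ fires in sweeps $\ell,\dots,L_C+\ell-1$.

The stiffness recursions then have unique periodic solutions. Put $\lambda_A=a_0(1-\gamma^P)$, so that $a=a_t$ after the visit to $A$ in sweep $t$. Choose $\lambda_C$ to give $c=1/9$ at the required time, and put $\beta=\beta(b_Z)$.

If $\gamma=0$, take $P=2+\ell$. Then $a_Z=b_Z=0$ and $\lambda_C=1/9$. If $\gamma>0$, take $P$ large. As $P\to\infty$, we have $a_Z,b_Z\to0$ and $\lambda_C\to\infty$. In either case we may assume that $a_Z,b_Z\le1$, that $b\ge b_Z$ throughout, and that $c\ge1/9$ from the first firing of $C$ until its visit in sweep $P-1$.

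We check that the prescribed firings agree with the signs. In sweep $t\ge\ell$, springs $B$ and $C$ see $a=a_{t-\ell}$.

*Spring $B$.* For $t\le\ell$ it sees $\kappa\le\kappa_Z$, so it fires. For $t>\ell$ with $a_{t-\ell}\le1$, both $N_B$ and $N_B^\infty$ are positive by (5). The remaining sweeps exist only if $\gamma>0$, and they form a finite set independent of $P$. In these sweeps $\kappa\to1$ and $\beta\to\beta(0)$ as $P\to\infty$. For large $P$, therefore, $N_B$ has the sign of $N_B^\infty(a_{t-\ell})$, as prescribed.

*Spring $C$.* For $\ell\le t<L_C+\ell$ it sees $b\ge\lambda_B$, so it fires. In every other sweep it sees $a\delta^2\le1$, so it does not.

*Spring $A$.* The choice of $\beta$ gives $s_A(Z)=0$, so changing $a$ does not move the state from $Z$. At all other times, either $b\ge\lambda_B$, or $c\ge1/9$ and $b\ge b_Z$. Hence $s_A>0$ by (5).

This proves properties 1–3. In the stopped run, induction gives $a\le1$ and $\kappa\le\kappa_Z$ throughout, and $b\ge\lambda_B$ once $B$ has fired. Property 4 follows from (5). All parameters are rational when $\varepsilon$ is. ∎

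### A.2. Proof of Lemma 4.2

The three gradients form a basis, so the identity

$$
\nabla Q(\theta)=-\sum_{i\in\{A,B,C\}}F_i(\theta)\nabla s_i
$$

defines affine functions $F_i$. At a state with stiffnesses $k$, stationarity gives $F_i=k_is_i$. Thus, for any constant $k^\circ$, the expression $(k_i-k^\circ)s_i$ is an affine function of the state.

Let $a_U,c_U$ be the stiffnesses at $S_U$, and define the affine functions

$$
E=(a_0-a)s_A,\qquad E'=(a-a_U)s_A,\qquad G=(c_U-c)s_C,\qquad G'=(b-b_Z)s_B .
$$

For a large constant $M_0$, take positive multiples

$$
D_W\propto E,\qquad D_U\propto M_0E'+G,\qquad D_V\propto M_0E'+G'.
$$

The stiffness $a$ equals $a_0$ after $A$ fires and then decays geometrically. Hence $E$ vanishes at $S_W$ and $Z$. It is positive at $S_U$ and at every other visit to slot $W$.

Similarly, $E'$ vanishes at $S_U$ and $Z$. It is positive at $S_W$ and at all other states seen by slots $U$ and $V$. By Lemma 4.1,

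$$
G(S_U)=0<G(Z),\qquad G'(Z)=0<G'(S_U).
$$

A period has finitely many states, so a large $M_0$ and suitable scaling give properties 1 and 2.

In the stopped run, once $B$ has fired, $E$, $G$ and $-G'$ lie between positive constants. If $\gamma=0$, then $E'=0$ there. If $\gamma>0$, then $a\le\gamma a_U$, so $E'$ stays below a negative constant. In both cases property 3 holds for large $M_0$.

Finally, $\nu$ satisfies $\nu+\sum_ik_i(\nabla s_i\cdot\nu)\nabla s_i=\nabla s_A$. Comparing coefficients of $\nabla s_A$ gives $\nabla F_A\cdot\nu=a_Z\nabla s_A\cdot\nu-1$. Therefore

$$
\nabla E'\cdot\nu=-1-(a_U-a_Z)\,\nabla s_A\cdot\nu\le-1,
$$

and property 4 holds for large $M_0$. ∎

### A.3. Proof of Lemma 4.3

**Construction.** In each of the three slots, place one gate for each node. A gate in $W$ applies its node's AND or OR to the corresponding gates in $V$. A gate in $U$ copies its counterpart in $W$, and a gate in $V$ copies its counterpart in $U$.

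Let $\mathrm{in}(j)$ list the inputs of gate $j$. Its threshold $\pi_j$ is $3/2$ for AND and $1/2$ otherwise. Let $H\in U$ be the gate of the marked node.

Take $\zeta=\zeta_0/N$ for a small constant $\zeta_0$, and assign couplings and drives as follows.

| Slot of $j$ | Coupling $\eta_j$ | Drive $D_j$ |
|---|---|---|
| $W$ | $\zeta^4$ | $D_W+\zeta^3(1-D_V)$ |
| $U$ | $\zeta^5$ | $D_U$ |
| $V$ | $\zeta^6$ | $D_V$ |

Give each gate a new coordinate $g_j$ and a mass $m_j=\zeta^8$, except that $m_H=\zeta^7$. Its form is

$$
s_j=g_j+D_j(\theta)+\eta_j\Big(\pi_j+\sum_{i\in\mathrm{in}(j)}g_i\Big),
$$

and it adds $\tfrac12m_j(g_j^2+k_js_j^2)$ to the objective. In this proof, $k_j$ is the stiffness divided by the mass.

The increment of $k_j$ is $9$ in $U$ and $V$. In $W$ it is $9\gamma^{-(P-2-\ell)}$, read as $9$ when $\gamma=0$. Initially the clock is at the start of its period, $k_j=9$ for the gates in $U$ whose nodes are initially one, and all other $k_j$ vanish. Finally, replace $s_A$ by

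$$
\tilde s_A=s_A-\omega\zeta^7/2 .
$$

**Estimates at every state.** Let $\theta^\circ$ be the state of the isolated clock with the current stiffnesses $(a,b,c)$, and put $f_j=k_js_j$. Stationarity in $g_i$ reads

$$
g_i=-f_i-e_i,\qquad e_i=\sum_{j:\,i\in\mathrm{in}(j)}\frac{m_j}{m_i}\eta_jf_j .
$$

Together with stationarity in $\theta$, these equations are a perturbation of the triangular system

$$
\theta=\theta^\circ,\qquad (1+k_j)g_j=-k_jD_j(\theta).
$$

In the maximum norm, the triangular system has a bounded inverse and the perturbation has size $O(N\zeta^4)$. Hence all variables are $O(1)$. Substituting this bound back gives

$$
\theta=\theta^\circ+O(\zeta^7),\qquad g_j=-\frac{k_j}{1+k_j}D_j(\theta^\circ)+O(N\zeta^4),
$$

$$
(1+k_j)s_j=D_j(\theta^\circ)-e_j+\eta_j\Big(\pi_j+\sum_{i\in\mathrm{in}(j)}g_i\Big)+O(\zeta^7).\tag{6}
$$

The term $e_j$ is the backward influence of the next layer. It satisfies the following bounds.

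- For $j\in U$, we have $e_j=O(N\zeta^6)$.
- For $j\in W$, we have $e_j=O(N\zeta^5)$ while $k_H=0$, and $e_j=O(\zeta^4)$ always.
- When $\theta^\circ=Z$, (6) gives $(1+k_j)s_j=\zeta^3+O(\zeta^4)$ for $j\in W$. Consequently $e_j=O(N\zeta^7)$ for $j\in V$.

**The gates.** We argue by induction over visits, first while the clock follows its periodic run. We show below that this run ends at the first visit to $A$ after $H$ fires. In particular, $k_H=0$ whenever $W$ is evaluated.

A gate does not fire outside its evaluation, by (6) and Lemma 4.2(2). The exceptional visit of $W$ at $Z$ is covered by the third bound above.

At its evaluation, gate $j$ has drive zero and its inputs have drive $1+O(\zeta^3)$. The estimates give

$$
(1+k_j)s_j=\eta_j\Big(\pi_j-\sum_{i\in\mathrm{in}(j)}\frac{k_i}{1+k_i}+O(N\zeta)\Big).\tag{7}
$$

Gates in $U$ and $V$ are read before their next visit. Gates in $W$ are read after $P-2-\ell$ further visits. Thus an input that fired at its latest evaluation has $k_i\ge9$. Any other input has

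$$
k_i\le\frac{9\gamma^P}{1-\gamma^P}\le\frac1{11}.
$$

The ratio $k_i/(1+k_i)$ is accordingly at least $9/10$ or at most $1/12$. For small $\zeta_0$, (7) shows that each gate fires exactly when its Boolean rule is true, with margin $\Omega(\zeta^6)$. So each period performs one step of the network, and $H$ first fires in sweep $TP-1$.

**The clock.** Every clock decision other than the tie at $Z$ has constant margin and is unaffected by the gates. At the tie, take the inner product of the $\theta$-stationarity equation with $\nu$. This gives

$$
\tilde s_A=\omega\zeta^7\big(f_H-\varrho/2\big)+O(N\zeta^8),\qquad \varrho=1-a_Z\nabla s_A\cdot\nu\in(0,1].
$$

Until $H$ fires, $f_H=0$, so $A$ fires and the period repeats. At the first tie after $H$ fires, $f_H=9/10+O(N\zeta^4)$, so $A$ does not fire. Both decisions have margin $\Omega(\zeta^7)$.

The clock then follows its stopped run. By Lemma 4.2(3) and (6), every gate eventually sees a constant sign with constant margin. Thus the run settles.

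Take $s_C$ as the distinguished form and apply Lemma 4.1(2). Normalization changes coefficients and margins by at most polynomial factors, and rescales $s_C$ by a constant. The normalized initial stiffnesses come from a fixed finite set. ∎

### A.4. Proof of Lemma 4.4

Let $k^0$ be the prescribed initial stiffnesses. Choose a polynomially bounded $\Gamma$ with $|s_i(\theta(k))|\le\Gamma-1$ for all $i$ and all $k\in[0,1]^n$.

Add a coordinate $\theta_*$ and put $u=1+\theta_*/K$, so that $Q$ gains the term $K^2(u-1)^2/2$. Here $K$ is a sufficiently large polynomial, and $p$ below does not depend on it. Put $M=2\Gamma$ for the sequential schedule and $M=K^{4/3}$ for the parallel one.

Replace each spring $i$ by three consecutive springs with forms

$$
s_i+Mu,\qquad \alpha_i(\Gamma-Mu+s_i),\qquad \alpha_i(\Gamma-Mu-s_i),\qquad \alpha_i^2=\frac{k_i^0}{2\varepsilon}.
$$

Call the last two *helpers*, and omit them if $k_i^0=0$. Append a final spring with form $-K^2u$ and stiffness $k_*$.

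Let $\Psi(u)$ be the minimum over $\theta$ of the objective, omitting $K^2(u-1)^2/2$ and the final spring. This is a convex quadratic with $|\Psi'(0)|\le pM$ and $\Psi''\le pM^2$. Hence

$$
u=\frac{K^2-\Psi'(0)}{K^2+\Psi''+k_*K^4}.\tag{8}
$$

For large $K$ the numerator lies in $[K^2/2,2K^2]$. So the final spring always fires, with inverse-polynomial margin. After the first sweep, $k_*\ge\varepsilon$ and $Mu=O(pK^{-2/3})$.

Two facts about helpers will be used. First, a pair with common stiffness $k'$ acts on $\theta$ exactly as extra stiffness $2k'\alpha_i^2$ on the form $s_i$.

Second, suppose $u$ is held fixed and $\Gamma':=\Gamma-Mu=\pm\Gamma$. Suppose also that the state with one pair removed has $|s_i|\le\Gamma-1$. Adding one helper of that pair moves $s_i$ toward that helper's zero. The other helper's form, divided by $\alpha_i$, then moves from $\Gamma'\pm s_i$ toward $2\Gamma'$. By (4), each helper therefore sees the sign of $\Gamma'$, with inverse-polynomial margin.

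**First sweep, sequential schedule.** Here (8) gives $u=1+O(p/K^2)$. At $u=1$ we have $\Gamma'=-\Gamma$. Induction along the sweep, using the two facts, shows that every helper fires and no spring $s_i+Mu$ fires. The error in $u$ does not change these signs.

**First sweep, parallel schedule.** At a cold start, each spring contributes

$$
\tfrac12\omega_jK^2\big(u+\varsigma_j(\theta)/M\big)^2
$$

to the objective. Here $\varsigma_j$ is affine with coefficients at most $p$, and $0\le\omega_j\le2$. The argument also allows $\omega_j\le3$, which leaves room for rounding.

Comparison with the point $(\theta,u)=(0,0)$ gives $|\theta|\le2K$. Stationarity in $u$ then gives

$$
u=\Big(1+\sum_j\omega_j\Big)^{-1}+O(pK^{-1/3}).
$$

Thus $Mu\ge K^{4/3}/p$, while $|s_i|\le pK$. Again every helper fires and no spring $s_i+Mu$ fires. Apart from that of the final spring, the cold-start stiffnesses are $O(K^{-2/3})$.

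**Later sweeps.** First ignore $Mu$ and the small cold-start stiffnesses. Then $\Gamma'=\Gamma$, so the helpers never fire. After $t$ further visits, pair $i$ supplies stiffness $2\varepsilon\gamma^t\alpha_i^2=\gamma^tk_i^0$. This is exactly the contribution of the original initial condition.

Every pair is balanced whenever an original spring is visited and at the end of each sweep. So the original run is reproduced exactly. The ignored terms change the values of all forms other than the final one by $O(pK^{-2/3})$, uniformly in time. For large $K$ they change no decision.

Finally, $\theta(k)=-(I+\sum k_i\mathbf a_i\mathbf a_i^\top)^{-1}\sum k_io_i\mathbf a_i$ is Lipschitz in the coefficients and in $k\in[0,1]^n$, with a polynomial constant. The stiffnesses depend only on the start and the firing sequence. Rounding the coefficients to $O(\log N)$ bits therefore preserves that sequence and half the margin. ∎

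### A.5. Proof of Lemma 4.5

Let $R$ be a large absolute constant and $L$ a large polynomial, both perfect squares. Below, $p$ does not depend on $L$. The data set consists of $L^3$ copies of the *anchor* $\big((RL^3)^{-1/2},\mathbf 0\big)$, followed by the points

$$
x_i=\big(Lo_i(RL^3)^{-1/2},\ \mathbf a_i\big).
$$

Write $\vartheta=\big((RL^3)^{1/2}\xi,\ L\theta\big)$. An anchor then has argument $\xi$, and point $i$ has argument $L\sigma_i$, where $\sigma_i=\mathbf a_i\cdot\theta+o_i\xi$.

Let $\bar\tau,\bar h$ be the averages of the anchor sites. The mean of $q$ solves

$$
(R+\bar\tau)\xi=\bar h+\sum_io_i\Big(\frac{h_i}{L^2}-\frac{\tau_i\sigma_i}{L}\Big),\qquad
\theta+\sum_i\tau_i\sigma_i\mathbf a_i=\frac1L\sum_ih_i\mathbf a_i .
$$

Set $C_0=\max(3,\sqrt2\sup\chi)$. Consider the box in which every site lies in $[0,1]\times[0,C_0]$. On this box, the equations are an $O(p/L)$ perturbation of a triangular system whose inverse has norm at most $p$. Therefore

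$$
\xi=\frac{\bar h}{R+\bar\tau}+O(p/L),\qquad \sigma_i=\xi\,s_i(\theta(\tau))+O(p/L),\tag{9}
$$

where $\theta(\tau)$ is the spring state with stiffnesses $\tau_i$. The gradients of the error terms with respect to all sites are also $O(p/L)$ in the $\ell_1$ norm, since the anchors enter only through averages.

A cavity is obtained by setting one site to zero, so (9) applies to cavity means too. A cavity variance satisfies $v\le|x_i|^2$. Its derivative in $\tau_j$ is minus a squared covariance, so

$$
\|\nabla v\|_1\le v\sum_j|x_j|^2\le pv.\tag{10}
$$

**Tracking the run.** Within the box, an anchor has $v\le L^{-3}$ and $|\mu|\le C_0+1$. By (2), its proposal has $\hat h\in[c_0,C_0]$ for an absolute constant $c_0>0$. After its first visit, it always has $h\in[\varepsilon c_0,C_0]$. Once all anchors have been visited, (9) keeps $\xi$ between positive constants.

In the sequential schedule this happens before any other site is visited, and we compare EP with the run from $k=0$. In the first parallel sweep, every site sees $z=0$. Since $\psi(0)=2/\pi$, (2) gives $\tau_i|\mathbf a_i|^2\le2$ and $h_i\le3$. We compare EP with the run from the cold start $k=\tau$.

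Choose an inverse polynomial $\Delta$, independent of $L$, so small that changing the stiffnesses by $\Delta$ changes each $s_i$ and $s_i^-$ by less than half the margin and half the threshold in assertion 1.

Suppose $\|\tau-k\|_\infty\le\Delta$ at a visit to a non-anchor site. By (4) and (9), its score $z$ has the sign seen by the corresponding spring, and $|z|\ge L/p$. Equations (2) and (3) give

$$
\big|\hat\tau-\mathbf 1[z<0]\big|+\hat h\le p/L\le\Delta/2 .
$$

EP and the spring system take the same convex combination of the old value and the proposal. By induction, EP stays in the box and $\|\tau-k\|_\infty\le\Delta/2$ for all time.

The prediction at $x_i$ is $\Phi\big(L\sigma_i/\sqrt{1+\operatorname{Var}_q(x_i\cdot\vartheta)}\big)$, and the variance is at most $p$. For large $L$, (9) proves assertion 1.

**Convergence.** If the run settles, then $k\to k^*$, and the margin bound also holds at $k^*$. EP eventually stays in the convex part of the box where $\|\tau-k^*\|_\infty\le\Delta$ and every anchor has $h\ge\varepsilon c_0$. We show that each proposal is $\tfrac12$-Lipschitz on this set, in the maximum norm.

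For a non-anchor site, we have $|z|\ge L/p$, $\|\nabla z\|_1\le pL$ and $\|\nabla v\|_1\le p$. By (2) and (3), the partial derivatives of its proposal in $z$ and $v$ are $O(p/z^2)$ and $O(p/|z|)$. Its Lipschitz constant is therefore $O(p/L)$.

For an anchor, the proposal is a smooth function of $(\mu,v)$ on a fixed compact set. By (9) and (10), its Lipschitz constant is $O(1/R)+O(p/L)$, with an absolute constant in the first term. Choosing $R$ and then $L$ large proves the claim.

Now compare two consecutive sweeps, visit by visit. If their starting points differ by $\Delta'$, every updated coordinate differs by at most $(\gamma+\varepsilon/2)\Delta'$. Successive sweep differences thus shrink by the factor $1-\varepsilon/2$, and EP converges. ∎

### A.6. Proof of Theorem 1

Apply Lemmas 4.3, 4.4 and 4.5 in turn. The dimension is $(3N+3)+1+1$. The clock and the functions $D_X$ are fixed rational objects. All other parameters are computed from the network by rational operations and by rounding square roots, so the construction takes polynomial time.

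Each of the first $T$ periods produces a reversal at the point corresponding to $s_C$. If $T<\infty$, the run settles and EP converges. If $T=\infty$, there are infinitely many reversals. Predictions depend continuously on the sites, so EP does not converge. ∎

### A.7. Proof of Theorem 2

One step of a polynomial-space Turing machine is computed by a Boolean circuit of polynomial size. Represent each bit together with its negation. This turns the circuit into one with only AND and OR gates of fan-in two. Insert copy gates to make it layered, and identify its output layer with its input layer.

Start with the machine's initial configuration in the input layer and zeros in all other layers. An all-zero layer produces an all-zero layer. So the network simulates the machine, with one live layer at each time. Arrange that the machine accepts only at its leftmost cell, and mark the node that records acceptance. Then $T<\infty$ exactly when the machine accepts, and Theorem 1 gives assertion 1.

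For assertion 2, use a machine that increments an $m$-bit counter and accepts on overflow. Store the head state in the scanned cell, so that each cell's next value depends on three cells. The step circuit then has constant depth and size $O(m)$. Hence $N=\Theta(m)$ and $2^m\le T<\infty$. Apply Theorem 1. ∎

### A.8. Proof of Theorem 3

Rationality of $\varepsilon$ was needed only to make the construction effective. For any real $\varepsilon\in[\varepsilon_0,1]$ and either schedule, apply Lemmas 4.3 and 4.4 to a one-node network that stays at zero.

Along a fixed firing sequence, replacing $\varepsilon$ by $\varepsilon'$ changes each normalized stiffness by at most

$$
\sum_{t\ge0}\big|\varepsilon(1-\varepsilon)^t-\varepsilon'(1-\varepsilon')^t\big|+\sup_{t\ge0}\big|(1-\varepsilon)^t-(1-\varepsilon')^t\big| .
$$

This tends to zero as $\varepsilon'\to\varepsilon$. So the firing sequence, half the margin, and the oscillation of the distinguished form persist on a neighborhood of $\varepsilon$. The parameter $L$ in Lemma 4.5 can be chosen uniformly on that neighborhood, which gives one data set on which EP fails throughout it.

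Finitely many such neighborhoods cover $[\varepsilon_0,1]$ for each schedule. Place the corresponding data sets in mutually orthogonal blocks of coordinates. EP acts independently on the blocks, and for every permitted damping factor and schedule it fails to converge on at least one of them. ∎
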